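\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Bounds on the number of time-optimal arcs for two-input driftless systems beyond contact points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider driftless systems with two scalar controls, each ranging in $[-1,1]$. For a generic pair of controlled vector fields on a three-dimensional manifold, we prove that every point has a neighborhood in which time-optimal trajectories consist of a bounded number of smooth bang or singular arcs. For generic pairs in dimension $n=4,5,6$, the same holds outside a closed set of codimension at least $7-n$. Both results follow from an explicit Lie bracket criterion. In dimension three, Sigalotti proved a bound of five arcs at contact points satisfying four further independence conditions. We show that at Martinet points satisfying the same four conditions the bound is eight, and that some such systems attain it.
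\end{abstract}

\section{Introduction}

Let $X_1,X_2$ be smooth vector fields on an $n$-dimensional manifold $M$. The time-optimal trajectories of
\begin{equation}\label{sys}
\dot q=u_1X_1(q)+u_2X_2(q),\qquad u_1,u_2\in[-1,1],
\end{equation}
are the shortest paths of a sub-Finsler structure whose unit ball is a square. A priori, their controls are only measurable. Barilari, Boscain, Le Donne and Sigalotti \cite{BBLS} ask whether sub-Finsler shortest paths can be chosen piecewise smooth, and whether the number of pieces is uniformly bounded.

Bounds are known for several nilpotent models: the Heisenberg group \cite{BL,BBLS}, the Grushin plane and two Martinet structures \cite{BBLS}, and the Cartan group \cite{ALS}. The Lie algebra rank condition alone gives no bound. Indeed, Lokutsievskiy and Zelikin \cite{LZ} found a bracket-generating system \eqref{sys} on $\RR^4$ for which the only optimal trajectory between certain points switches infinitely many times.

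The result closest to ours is due to Sigalotti \cite{Sig}. Let $n=3$, $X_{12}=[X_1,X_2]$ and $X_{\pm12}=[X_1\pm X_2,X_{12}]$. Suppose that $q_0$ is a \emph{contact point}, that is, $(X_1,X_2,X_{12})$ is a basis at $q_0$, and that
\begin{equation}\label{four}
(X_i,X_{12},X_{+12})\text{ and }(X_i,X_{12},X_{-12})\text{ are bases at }q_0\text{ for }i=1,2.
\end{equation}
Then short optimal trajectories near $q_0$ have at most five arcs. Local syntheses at contact points are studied in \cite{AC,HCA}.

When one control is constant, \eqref{sys} reduces to a single-input system $\dot q=f+ug$. For these, Sch\"attler \cite{Sch1,Sch2} bounded the number of arcs of generic three-dimensional systems wherever $f,g,[f,g]$ are independent, which is again the contact condition. Other bracket configurations in dimension three, and generic points in dimension four, are treated in \cite{AgSi,Sig05,Sig05b}.

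Points that are not contact cannot be removed by perturbation. For a generic pair in dimension three they form a surface. It may contain curves where $X_1$ and $X_2$ are parallel, and isolated points where brackets of length four are needed to span the tangent space. Near this surface both controls may switch, on many time scales, and singular and abnormal arcs appear.

In this paper we bound the number of arcs near \emph{every} point of a generic three-dimensional system, and outside a set of codimension $7-n$ for generic systems in dimension $n=4,5,6$ (Theorem~\ref{t:generic}). This follows from a pointwise bracket criterion (Theorem~\ref{t:main}), whose constants we do not compute. In the least degenerate new case we find the best constant. If \eqref{four} holds and the contact condition is weakened to the independence of $X_1$ and $X_2$, then five has to be replaced by eight (Theorem~\ref{t:eight}).

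As in \cite{AG,AgSi}, the main tool is the index of the second variation. We use it in a form that needs neither a piecewise constant control nor a unique extremal lift, and combine it with direct comparisons of trajectories.

\section{The time-optimal problem and necessary conditions for optimality}

Put
\[
A=X_1+X_2,\qquad B=X_1-X_2,\qquad Z=[A,B]=-2X_{12}.
\]
With $v_1=(u_1+u_2)/2$ and $v_2=(u_1-u_2)/2$, system \eqref{sys} reads
\[
\dot q=v_1A+v_2B,\qquad |v_1|+|v_2|\le1 .
\]
A trajectory $q:[0,T]\to M$ always comes with a control $v$ generating it, and $x,y$ denote primitives of $v_1,v_2$. By reparameterization, a time-optimal control satisfies $|v_1|+|v_2|=1$ a.e. It also minimizes the \emph{length} $\int(|v_1|+|v_2|)$ among all bounded controls joining the same points.

\subsection{First-order conditions: extremals, runs and arcs}

For $\lambda\in T^*M$ let $\phi_i=\langle\lambda,X_i\rangle$, $a=\langle\lambda,A\rangle$, $b=\langle\lambda,B\rangle$, and
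\[
\psi=\langle\lambda,Z\rangle,\qquad
\psi_{Y_1\dots Y_j}=\langle\lambda,\ad_{Y_1}\cdots\ad_{Y_j}Z\rangle .
\]
The Jacobi identity gives $\psi_{AB}=\psi_{BA}$. We write
\[
p=\psi_A,\quad r=\psi_B,\quad
\Gamma=\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix}
=\begin{pmatrix}\psi_{AA}&\psi_{AB}\\ \psi_{AB}&\psi_{BB}\end{pmatrix},\quad
\Delta=\det\Gamma .
\]
An \emph{extremal lift} of an optimal trajectory is a nonzero solution $\lambda(t)\in T^*_{q(t)}M$ of the adjoint equation satisfying the Pontryagin maximum condition. This means that, for a constant $H\ge0$,
\begin{equation}\label{pmp}
|a|,|b|\le H,\qquad v_1a=H|v_1|,\qquad v_2b=H|v_2|\qquad\text{a.e.}
\end{equation}
Along a lift, $\frac d{dt}\langle\lambda,Y\rangle=\langle\lambda,[v_1A+v_2B,Y]\rangle$ for every vector field $Y$. In particular,
\begin{equation}\label{ode}
\dot a=-v_2\psi,\qquad \dot b=v_1\psi,\qquad \dot\psi=v_1p+v_2r,\qquad (\dot p,\dot r)=\Gamma v .
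\end{equation}

If $H=0$, then $\psi\equiv0$. If $H>0$, the point $(a,b)$ moves on the boundary of $[-H,H]^2$, and its counterclockwise arclength coordinate $\theta$ satisfies $\dot\theta=\psi$. On the four open sides, in this cyclic order, the velocity $\dot q$ is $A,B,-A,-B$. We call a time interval \emph{monotone} if neither $v_1$ nor $v_2$ changes sign on it. By \eqref{pmp}, this holds whenever the oscillation of $\theta$ is less than $2H$, since at most one corner is then visited.

An \emph{$A$-run} is a maximal open interval on which $v_2=0$ a.e., and \emph{$B$-runs} are defined likewise. An optimal trajectory does not backtrack along an integral curve, so its control is constant on each run. A run is \emph{inner} to an interval $J$ if its closure lies in the interior of $J$. At most two other runs meet $J$.

A \emph{bang arc} is an open interval on which $u$ is constant and equal to a vertex of $[-1,1]^2$, as in \cite{BBLS}. A \emph{singular arc} is an open interval on which $u$ is smooth and, for some $i$, we have $\phi_i\equiv0$ and $u_{3-i}\equiv\pm1$. The case $H=0$ is allowed. A trajectory \emph{has at most $N$ arcs} if, for some extremal lift, $[0,T]$ is the disjoint union of a finite set and at most $N$ bang or singular arcs.

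We use the following symmetries.
\begin{itemize}
\item Replacing $A$ by $-A$ changes the signs of $v_1$ and $r$, but not that of $p$. Replacing $B$ by $-B$ changes the signs of $v_2$ and $p$, but not that of $r$.
\item Exchanging $A$ and $B$ turns $(\psi,p,r,\alpha,\beta,\gamma)$ into $-(\psi,r,p,\gamma,\beta,\alpha)$.
\item Reversing time and the signs of $A,B,\lambda$ preserves $v,a,b,p,r$ and changes the signs of $\psi$ and $\Gamma$.
\end{itemize}

From now on trajectories are short and close to a fixed point $q_0$, and lifts are normalized by $|\lambda(0)|=1$. The positive constants $c,C$ and those implicit in $O(\cdot)$ do not depend on the trajectory.

\subsection{Second-order conditions}

The \emph{index} of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We use the following result \cite[Theorem 20.3]{AS}. Let $F$ be a smooth map from an open subset of a Banach space to a finite-dimensional manifold, with a critical point of corank $m$ at which $F$ is not locally open. Then there is a nonzero covector $\ell$ annihilating the image of $dF$ such that $\ell\,d^2F$ has index at most $m-1$ on $\ker dF$.

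Let $q:[0,T]\to M$ be time-optimal. Denote by $Y_t$ the pull-back of a vector field $Y$ by the flow of the control from time $0$ to time $t$. Thus $\dot B_t=v_1Z_t$ and $\langle\lambda(0),Y_t\rangle=\langle\lambda(t),Y\rangle$. Let $\mathcal V$ be the space of time-dependent vector fields
\[
V_t=\sigma_1(t)v_1(t)A_t+\sigma_2(t)v_2(t)B_t,\qquad \sigma_1,\sigma_2\in L^\infty(0,T),
\]
and put
\[
\mathcal D(V)=\int_0^TV_t(q(0))\,dt,\qquad
Q(V)=-\iint_{s<t}\langle\lambda(0),[V_s,V_t]\rangle\,ds\,dt .
\]

\begin{lemma}\label{l:index}
There is an extremal lift with the following property. If $j\ge0$ components of $\mathcal D$ are linearly independent on $\mathcal V$, then $Q$ has index at most $n-j$ on their common kernel.
\end{lemma}

\begin{proof}
To $(\sigma_1,\sigma_2,w_1,\dots,w_4)$ near $0$ in $L^\infty$ associate the control
\[
\big((1+\sigma_1)v_1+w_1^2-w_2^2,\ (1+\sigma_2)v_2+w_3^2-w_4^2\big),
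\]
its endpoint $\mathcal E$, and the number
\[
\mathcal L=\int_0^T\Big((1+\sigma_1)|v_1|+(1+\sigma_2)|v_2|+\sum_i w_i^2\Big)dt,
\]
which is at least its length. By optimality, $F=(\mathcal L,\mathcal E)$ is not locally open at $0$, so it has corank $m\ge1$ there. Let $(H,-\lambda(T))$ be the covector given by the result above. We have $\lambda(T)\ne0$ because $d\mathcal L\ne0$. Extend $\lambda$ by the adjoint equation.

The relation $H\,d\mathcal L=\lambda(T)\,d\mathcal E$ gives the equalities in \eqref{pmp}. The $w$-directions lie in $\ker dF$, and on them the Hessian is
\[
2\int_0^T\big((H-a)w_1^2+(H+a)w_2^2+(H-b)w_3^2+(H+b)w_4^2\big)dt .
\]
Its index is finite, so $|a|,|b|\le H$. Hence $\lambda$ is an extremal lift.

In the $\sigma$-directions, $\mathcal L$ is affine and $d\mathcal E$ is the push-forward of $\mathcal D$. By the standard formula for the second variation of the endpoint \cite[Chapter 20]{AS}, the Hessian on $\mathcal V\cap\ker dF$ is $Q$. The rank of $dF$ on $\mathcal V$ is $n+1-m$. So $\mathcal V\cap\ker dF$ has codimension $n+1-m-j$ in the common kernel of the $j$ components, and the index there is at most $(m-1)+(n+1-m-j)$.
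\end{proof}

We always use the lift of Lemma~\ref{l:index}.

\begin{lemma}\label{l:stable}
Almost everywhere,
\begin{equation}\label{leg}
v_1r\ge0\ \text{ outside the $A$-runs},\qquad v_2p\le0\ \text{ outside the $B$-runs}.
\end{equation}
Moreover, there is $\delta=O(T)$ such that all but at most $2n$ of the runs $I$ inner to $[0,T]$ satisfy
\begin{equation}\label{stab}
\int_Iv_1r\ge-\delta|I|^2\ \text{ ($A$-runs)},\qquad
\int_Iv_2p\le\delta|I|^2\ \text{ ($B$-runs)}.
\end{equation}
\end{lemma}

\begin{proof}
Take $V_t=\dot\eta B_t$ with $\dot\eta=\sigma_2v_2$ and $\eta(0)=\eta(T)=0$. Then
\begin{equation}\label{goh}
\int_0^tV_s\,ds=\eta(t)B_t-G_t,\qquad G_t=\int_0^t\eta v_1Z_s\,ds .
\end{equation}
Integrating by parts, as in the Goh transformation, we get
\[
Q(V)=\int_0^T\dot\eta\,\langle\lambda(0),[G_t,B_t]\rangle
=\int_0^T\eta^2v_1r-\int_0^T\eta v_1\langle\lambda(0),[G_t,Z_t]\rangle .
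\]
Since $[Z_s,Z_t]=O(T)$,
\begin{equation}\label{Qest}
Q(V)\le\int_0^T\eta^2v_1r+CT\|\eta\|_{L^1}^2 .
\end{equation}

Let $K$ be the essential support of $v_2$. In $(0,T)$ it is the complement of the $A$-runs. The indicator function of an interval with both ends in $K$ is an $L^2$-limit of functions $\eta$ as above: take $\dot\eta$ proportional to $|v_2|$ near each end and zero elsewhere.

Put $\delta=(n+1)CT$, and call such an interval $I$ \emph{bad} if $\int_Iv_1r<-\delta|I|^2$. Suppose there were $n+1$ disjoint bad intervals. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{Qest} would be negative on every nonzero combination of their indicator functions. By approximation $Q$ would have index at least $n+1$, contrary to Lemma~\ref{l:index}.

Hence at most $n$ inner $A$-runs are bad. If $v_1r<0$ on a subset of $K$ of positive measure, then almost every point of this subset is a Lebesgue point of $v_1r$ and is not isolated in $K$. Each such point is an end of arbitrarily short bad intervals, which is again impossible. Exchanging $A$ and $B$ gives the other assertions.
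\end{proof}

Remove from $[0,T]$ the runs that are not inner or that violate \eqref{stab}. There are at most $2n+2$ of them. Apart from finitely many points, at most $2n+1$ compact intervals remain, and we call them \emph{stable}. A run that meets a stable interval is contained in it and satisfies \eqref{stab}.

\subsection{A metric condition}

The next lemma follows the scheme of shortening a curve in a nilpotent group and then correcting its endpoint, which is used for instance in \cite{HL}.

\begin{lemma}\label{l:metric}
There are absolute constants $\kappa,C_0>0$ with the following property. Suppose that the brackets of length at most four span $T_{q_0}M$, and let $J$ be a time interval of a sufficiently short optimal trajectory near $q_0$.
\begin{enumerate}
\item[(i)] We have $\osc_Jx+\osc_Jy\ge\kappa|J|$.
\item[(ii)] If $0<\sup_J|\psi|\le(1+\kappa)\inf_J|\psi|$, then $J$ consists of at most $C_0$ bang arcs, and $\int_J|\psi|\le2C_0H$.
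\end{enumerate}
\end{lemma}

\begin{proof}
(i) The iterated integrals of orders $1,\dots,4$ of a planar curve determine the endpoint of its lift to the free nilpotent group of rank two and step four. By Chow's theorem, curves of length at most $1/2$ reach a neighborhood of the identity. So there is $\kappa>0$ such that any curve whose iterated integrals of these orders are smaller than $\kappa$ shares them with a curve of length at most $1/2$.

If (i) fails, this applies to $(x,y)|_J$ rescaled to length one, because each innermost integral is smaller than $\kappa$. Scaling back, we obtain a control of length at most $|J|/2$. By the Chen--Fliess expansion, it misses the endpoint of $q|_J$ by $O(|J|^5)$ in coordinates. By the ball-box estimate \cite{Jean}, the error can be corrected in time $O(|J|^{5/4})$. This contradicts optimality.

(ii) Here $H>0$ and $\theta$ is strictly monotone. The four velocities therefore follow each other cyclically, and $\int|\psi|=2H$ on each inner run. Consider $4m$ consecutive inner runs. Their lengths lie in some interval $[\ell,(1+\kappa)\ell]$. The increments of $x$ alternate in sign, and so do those of $y$, so each of $x,y$ oscillates by at most $(1+m\kappa)\ell$. By (i), $4m\kappa\le2(1+m\kappa)$, that is, $m\le1/\kappa$.
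\end{proof}

\section{Bounds on the number of arcs}

We write $\psi_{A^i}=\langle\lambda,\ad_A^iZ\rangle$ and $\psi_{B^i}=\langle\lambda,\ad_B^iZ\rangle$ for $i\ge0$.

\begin{definition}
A covector $\lambda$ is \emph{$k$-tame} if
\begin{itemize}
\item[(F)] $\psi_{A^i}\ne0$ and $\psi_{B^j}\ne0$ for some $i,j\in\{0,\dots,k\}$,
\end{itemize}
and at least one of the following conditions holds at $\lambda$:
\begin{itemize}
\item[(T1)] $(\psi,p,r)\ne0$;
\item[(T2)] $\alpha\gamma\Delta\ne0$;
\item[(T3)] $(a,b)\ne0$, and either $\Delta\ne0$ or $\alpha\gamma\,\psi_{WWW}\ne0$, where $W$ is the constant combination $\gamma(\lambda)A-\beta(\lambda)B$.
\end{itemize}
A point $q_0$ is \emph{$k$-tame} if every nonzero $\lambda\in T^*_{q_0}M$ with $\phi_1\phi_2=0$ is $k$-tame.
\end{definition}

Tameness is an open condition and is invariant under the symmetries above. At a tame point the brackets of length at most four span the tangent space. Condition \eqref{four} alone implies that $q_0$ is $1$-tame.

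\begin{theorem}\label{t:main}
Let $q_0$ be a $k$-tame point. There exist a neighborhood $\Omega$ of $q_0$ and an integer $N$ such that every time-optimal trajectory of \eqref{sys} contained in $\Omega$ has at most $N$ arcs. If the brackets of length at most three span $T_{q_0}M$, then $N$ depends only on $n$ and $k$.
\end{theorem}

\begin{theorem}\label{t:generic}
Let $3\le n\le6$. For $(X_1,X_2)$ in an open and dense set for the Whitney $C^\infty$ topology, the points that are not $4$-tame form a closed stratified set of codimension at least $7-n$.

For $n=3$ this set is empty. The conclusion of Theorem~\ref{t:main} then holds at every point, with an absolute constant $N$ outside a discrete set. If in addition $M$ is compact and connected, a single integer bounds the number of arcs of all time-optimal trajectories of the system.
\end{theorem}

\begin{theorem}\label{t:eight}
Let $n=3$. Suppose that $X_1(q_0)$ and $X_2(q_0)$ are independent, that $X_{12}(q_0)$ lies in their span, and that \eqref{four} holds. Then every time-optimal trajectory contained in a suitable neighborhood of $q_0$ has at most eight arcs. For some systems satisfying these assumptions, every neighborhood of $q_0$ contains a time-optimal trajectory that needs eight arcs.
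\end{theorem}

\begin{remark}
In \cite{Sig}, bang arcs are also cut at the zeros of $\phi_1\phi_2=(a^2-b^2)/4$. By (F) and Rolle's theorem, a short run near a $k$-tame point contains at most $2k+2$ such zeros. Theorems~\ref{t:main} and~\ref{t:generic} therefore hold for either way of counting bang arcs.
\end{remark}

The proofs are local in $T^*M$. Let $q_0$ be $k$-tame and fix a unit covector $\lambda_0\in T^*_{q_0}M$. We consider optimal trajectories with $T\le T_0$ whose lift stays in a neighborhood $U$ of $\lambda_0$. It suffices to prove each bound for such trajectories, with $U$ and $T_0$ as small as we like. Indeed, the unit sphere of $T^*_{q_0}M$ is compact, and by Chow's theorem optimal trajectories contained in a small $\Omega$ are short.

If $\phi_1\phi_2\ne0$ at $\lambda_0$, there is a single bang arc. So we assume that $\lambda_0$ is $k$-tame. A subscript $0$ on a function denotes its value at $\lambda_0$. The symbol $o(1)$ denotes a quantity made uniformly small by shrinking $U$ and $T_0$; for instance $\delta=o(1)$. An interval is \emph{simple} if, up to a finite set, it is the union of a number of arcs bounded in terms of $k$ alone.

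\subsection{Intervals on which $p$ or $r$ does not vanish}

We first prove a variant of the classical disconjugacy of linear equations on short intervals. One coefficient is allowed to be unbounded.

\begin{lemma}\label{l:zeros}
Let $f_1,\dots,f_m$ be absolutely continuous on a compact interval $J$, with $|f_i|\le C$ and $|f_m|\ge1/C$. Suppose that
\[
\dot f_i=\nu f_{i+1}+\sum_{j\le i}c_{ij}f_j\qquad(i<m),
\]
where $0<\nu\le1$. Suppose also that $|c_{ij}|\le C$ for $(i,j)\ne(1,1)$, and that $c_{11}$ is integrable and satisfies either $c_{11}\ge-C$ on $J$ or $c_{11}\le C$ on $J$. If $|J|$ is small in terms of $C$ and $m$, then $f_1$ has at most $m-1$ zeros. For $m=2$ no bound on $c_{11}$ is needed.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Put $e_m=0$ and solve
\[
\dot e_i=-c_{11}e_i-c_{i1}+\nu e_{i+1}+\nu e_2e_i+\sum_{j=2}^ic_{ij}e_j\qquad(2\le i<m).
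\]
Take zero data at the left end of $J$ if $c_{11}\ge-C$, and at the right end otherwise. In the direction of integration, $|e|$ grows at a rate $O(1+|e|^2)$. So the solution exists on $J$ and $|e|\le1$.

The functions $g_i=f_i+e_if_1$, $2\le i\le m$, satisfy $g_m=f_m$ and
\[
\dot f_1=\nu g_2+(c_{11}-\nu e_2)f_1,\qquad
\dot g_i=\nu g_{i+1}+\nu e_ig_2+\sum_{j=2}^ic_{ij}g_j\quad(i<m).
\]
By induction, $g_2$ has at most $m-2$ zeros. By the first equation and an integrating factor, $g_2$ vanishes strictly between any two zeros of $f_1$.
\end{proof}

\begin{lemma}\label{l:slide}
Suppose that $\psi_0=0$.
\begin{enumerate}
\item[(i)] An interval $J$ on which $r$ has no zero and $v_1r\ge0$ a.e.\ is simple.
\item[(ii)] A subinterval $J$ of a stable interval is simple if $|r|>\delta|J|$ on $J$, or if $|p|>\delta|J|$ on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $r>0$ and $v_1\ge0$. By \eqref{pmp}, each component of $\{a<H\}$ lies in a $B$-run, where $\ddot a=-r<0$. Hence $a$ cannot equal $H$ at both ends of the component. After removing at most two bang arcs we thus have $a\equiv H$, and so $v_2\psi=0$. Let $\chi$ be the indicator function of $\{\psi=0\}$. Since $\dot\psi=0$ a.e.\ on this set,
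\begin{equation}\label{slide}
v_2=-\chi v_1p/r,\qquad v_1>0,\qquad \dot\psi=(1-\chi)p .
\end{equation}

We claim that $p$ has fewer than $k$ zeros. Put $f_i=\psi_{A^i}$ and $h_i=\psi_{BA^i}$. Then $f_1=p$, $h_1=\beta$, and
\[
\dot f_i=v_1f_{i+1}+v_2h_i=v_1f_{i+1}-\frac{\chi v_1h_i}{r}\,f_1 .
\]
Let $m\le k$ be the least index with $f_m(\lambda_0)\ne0$. If $m\le2$ or $r_0\ne0$, Lemma~\ref{l:zeros} applies on every compact subinterval. Otherwise $p_0=r_0=\alpha_0=0$, and tameness gives $\beta_0\ne0$. In that case put $l_i=h_i/\beta$, $\tilde f_1=p$, and $\tilde f_i=f_i-l_ip$ for $i\ge2$. Then
\begin{align*}
\dot p&=v_1\tilde f_2+v_1(l_2-\chi\beta/r)\,p,\\
\dot{\tilde f}_i&=v_1\tilde f_{i+1}-v_1l_i\tilde f_2+(v_1l_{i+1}-v_1l_il_2-\dot l_i)\,p\qquad(i\ge2).
\end{align*}
The function $\beta/r$ has constant sign, all other coefficients are bounded, and $\tilde f_m(\lambda_0)\ne0$. Lemma~\ref{l:zeros} again proves the claim.

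On an interval where $p\ne0$, the function $\psi$ is monotone by \eqref{slide}. Such an interval therefore consists of at most two bang arcs and an interval where $\psi\equiv0$. On the latter, $v=(r,-p)/(r+|p|)$ is a smooth function of $\lambda$, hence of $t$. Both components are nonzero, so by \eqref{pmp} this interval is a singular arc.

(ii) By symmetry assume $|r|>\delta|J|$. By \eqref{stab}, $v_1r>0$ on every $A$-run inner to $J$. Remove the runs that are not inner, and apply \eqref{leg} and (i).
\end{proof}

\subsection{Monotone intervals}

On a monotone interval one of $u_1,u_2$ is constant. The next lemma is thus of single-input nature, and at contact points in dimension three it overlaps with \cite{Sch1,Sch2}. We need it without any independence assumption and for all $H\ge0$.

\begin{lemma}\label{l:mono}
Suppose that $\psi_0=p_0=r_0=0$. Then every monotone subinterval $J$ of a stable interval is simple.
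\end{lemma}

\begin{proof}
We may assume $v_1,v_2\ge0$. The function $\phi=b-a$ satisfies $\dot\phi=\psi$. By \eqref{pmp}, it is nonpositive on $A$-runs, nonnegative on $B$-runs, and zero at the other interior points of $J$. Hence $\psi$ has mean zero on every inner run. It is $\le0$ at the start and $\ge0$ at the end of an inner $A$-run, and the signs are opposite for a $B$-run. Together with \eqref{stab}, this gives
\begin{equation}\label{means}
\begin{aligned}
&\textstyle\int_Ip\ge0,\quad \int_Ir\ge-\delta|I|^2&&\text{on inner $A$-runs},\\
&\textstyle\int_Ir\le0,\quad \int_Ip\le\delta|I|^2&&\text{on inner $B$-runs}.
\end{aligned}
\end{equation}
By tameness, $\Delta_0\ne0$ or $\alpha_0\gamma_0\ne0$. The following three cases are therefore exhaustive.

\smallskip\noindent\emph{Case 1: $\beta_0\Delta_0\ne0$.}
There is $s>0$ such that $\alpha_0+s\beta_0$ and $\beta_0+s\gamma_0$ are nonzero and have the same sign. Indeed, take $s$ small if $\alpha_0\beta_0\ge0$, and large if $\beta_0\gamma_0\ge0$. Otherwise take $s$ between the distinct positive numbers $-\alpha_0/\beta_0$ and $-\beta_0/\gamma_0$.

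Then $L=p+sr$ is monotone with $|\dot L|\ge c$. Splitting $J$, and exchanging $A$ and $B$ if necessary, we may assume $L>0$. An inner $B$-run $I$ would give $c|I|^2/2\le\int_IL\le\delta|I|^2$, so there is none. After removing at most two bang arcs, $J$ meets no $B$-run.

By \eqref{leg}, $v_2=0$ wherever $p>0$. Hence $p\le0$, and so $r>0$, at every interior point of $J$ outside the $A$-runs. On an $A$-run $\dot r=\beta\ne0$, so $r>0$ on inner $A$-runs as well. Lemma~\ref{l:slide}(i) concludes this case.

\smallskip
For the other two cases, consider an inner $A$-run of length $\ell$ followed, at time $\tau$, by an inner $B$-run of length $m$. We have $\ddot\psi=\alpha$ on the first and $\ddot\psi=\gamma$ on the second. Since $\psi$ has mean zero on both,
\begin{equation}\label{corner}
\psi(\tau)=\tfrac12p(\tau)\ell-\big(\tfrac16\alpha_0+o(1)\big)\ell^2
=-\tfrac12r(\tau)m-\big(\tfrac16\gamma_0+o(1)\big)m^2 .
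\end{equation}
The conditions $\psi(\tau-\ell)\le0$ and $\psi(\tau+m)\le0$ now give the left inequalities below, and \eqref{means} gives the right ones:
\begin{equation}\label{pinch}
\begin{aligned}
\big(\tfrac23\alpha_0+o(1)\big)\ell&\le p(\tau)\le\big(-\tfrac12\beta_0+o(1)\big)m,\\
\big(\tfrac23\gamma_0+o(1)\big)m&\le-r(\tau)\le\big(-\tfrac12\beta_0+o(1)\big)\ell .
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Case 2: $\alpha_0\gamma_0>0$ and $\beta_0^2\le\alpha_0\gamma_0$.}
Exchanging $A$ and $B$ if necessary, assume $\alpha_0,\gamma_0>0$. On an inner run $\psi$ is strictly convex with mean zero, so its two end values have a positive sum. Thus $\psi>0$ at the end of an inner $A$-run, and a $B$-run follows immediately. Likewise, an inner $B$-run is immediately preceded by an $A$-run. The two runs cannot both be inner, since \eqref{pinch} would give $\frac49\alpha_0\gamma_0\le\frac14\beta_0^2+o(1)$. Hence there are at most two inner runs.

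\smallskip\noindent\emph{Case 3: $\alpha_0\gamma_0<0$ and $\beta_0=0$.}
Reversing time if necessary, assume $\alpha_0>0>\gamma_0$. By convexity or concavity, $\psi\ne0$ at the end of each inner run, so a run of the other type follows immediately.

Suppose that three consecutive inner runs have types $B,A,B$, and apply \eqref{corner} and \eqref{pinch} to the last two. We get $\ell=o(m)$, $p(\tau)=o(m)$ and $\psi(\tau)=o(m^2)$. By concavity and \eqref{means}, $r\le0$ at the end of the first $B$-run. Since $\dot r=o(1)$ on the $A$-run, $r(\tau)\le o(\ell)$. Then \eqref{corner} gives $\psi(\tau)\ge cm^2$, a contradiction. Hence there are at most three inner runs.

\smallskip
It remains, in Cases 2 and 3, to treat an interval that meets no run. There $\phi\equiv\psi\equiv0$ and $v_1p+v_2r=0$. Wherever $(p,r)\ne0$ we have $v=(r,-p)/(r-p)$, which is smooth. So it suffices to show that $(p,r)$ vanishes at most once. If $\Delta_0\ne0$, this follows from the estimate
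\begin{equation}\label{sep}
|(p,r)(t)-(p,r)(t')|\ge c|t-t'|,
\end{equation}
which in that case holds on every monotone interval by \eqref{ode}.

Let $\Delta_0=0$, and suppose that $(p,r)$ vanishes at $t_0$ and $t_0+\ell$. Normalize $x(t_0)=y(t_0)=0$, and put $\mu=\beta/\gamma$, $D=\alpha-\beta^2/\gamma$ and $\sigma=p-\mu r$. Then
\[
\dot\sigma=v_1D-\dot\mu\,r,\qquad r\dot r=-\gamma\sigma v_1,\qquad
\dot D=\dot\alpha-2\mu\dot\beta+\mu^2\dot\gamma .
\]
On $[t_0,t_0+\ell]$ we obtain in turn $\sigma=o(\ell)$, $r=o(\ell)$ and, from \eqref{ode}, $y=-\mu_0x+o(\ell)$. Since $x+y=t-t_0$, the final value $X$ of $x$ is at least $c\ell$. Moreover
\[
D=D(t_0)+\omega x+o(\ell),\qquad \omega=\gamma_0^{-3}\psi_{WWW}(\lambda_0),
\]
and $\omega\ne0$ by (T3). As $\sigma$ vanishes at both ends, $\sigma=\frac12\omega\,x(x-X)+o(\ell^2)$. Therefore
\[
0=\int r\dot r\,dt=-\int\gamma\sigma\,dx=\tfrac1{12}\gamma_0\omega X^3+o(\ell^3),
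\]
a contradiction.
\end{proof}

\subsection{Covectors annihilating all brackets of length at most three}

In the remaining case the control may turn around the square, and it could do so on many time scales. We show that essentially one scale occurs.

\begin{lemma}\label{l:scale}
Suppose that $a,b,\psi,p,r$ vanish at $\lambda_0$, so that $\alpha_0\gamma_0\Delta_0\ne0$. Then the number of arcs in a stable interval $J$ is bounded independently of the trajectory.
\end{lemma}

\begin{proof}
Put $g=(p,r)$, $\rho=|g|$, $\zeta=\Gamma^{-1}g$, and
\[
E=\psi-\tfrac12\,g\cdot\zeta,\qquad e=(|E|+H^{2/3})^{1/2},\qquad R=(\rho^2+e^2)^{1/2}.
\]
By \eqref{ode},
\begin{equation}\label{slow}
\dot\zeta=v+O(\rho),\qquad \dot E=O(\rho^2),\qquad \tfrac d{dt}e^2=O(\rho^2).
\end{equation}
Thus $R$ is uniformly Lipschitz. It is also comparable with $\rho+|\psi|^{1/2}+H^{1/3}$.

\smallskip\noindent\emph{Step 1: windows.}
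For a small constant $\eps>0$ and every $t_0\in J$, the window $\{t\in J:|t-t_0|\le2\eps R(t_0)\}$ is simple. To see this, write $R_*=R(t_0)$. On the window, $g$, $\psi$ and $\theta$ oscillate by $O(\eps R_*)$, $O(\eps R_*^2)$ and $O(\eps R_*^3)$, respectively. At $t_0$, one of $\rho$, $|\psi|^{1/2}$, $H^{1/3}$ is at least $cR_*$. Accordingly Lemma~\ref{l:slide}(ii), Lemma~\ref{l:metric}(ii) or Lemma~\ref{l:mono} applies.

Take $\eps$ so small that $\eps R$ is $\frac12$-Lipschitz. Then
\[
J^*=\{t\in J:\operatorname{dist}(t,\partial J)\ge\eps R(t)\}
\]
is a compact interval, possibly empty. The two windows centered at the ends of $J$ cover $J\setminus J^*$.

\smallskip\noindent\emph{Step 2: the region where $\rho$ dominates.}
Let $\mathcal O=\{t\in J^*:\rho>Ke\}$. We show that, for a large constant $K$, each component of $\mathcal O$ is monotone and simple.

We have $\Delta\,g\cdot\zeta=\gamma p^2-2\beta pr+\alpha r^2$ and $\alpha_0\gamma_0\ne0$. So there is $c_1>0$ such that
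\[
|g\cdot\zeta|\le4c_1\rho^2\quad\Longrightarrow\quad|p|,|r|\ge c_1\rho .
\]
Let $t_0\in\mathcal O$, $\rho_*=\rho(t_0)$ and $I_*=\{|t-t_0|\le c_2\rho_*\}$, where $c_2\le\eps$ is a small constant depending on $c_1$ but not on $K$. Then $I_*\subset J$ and $H\le\rho_*^3/K^3$.

If $|\psi(t_0)|>c_1\rho_*^2$, then Lemma~\ref{l:metric}(ii) applies on $I_*$ and gives $H\ge c\rho_*^3$. This is false for large $K$. Hence both $|\psi(t_0)|$ and $|E(t_0)|$ are at most $c_1\rho_*^2$, and so $|p|,|r|\ge c_1\rho_*/2$ on $I_*$.

Suppose that $t_0$ lies in an $A$-run. There $\ddot b=p$ and $|b|\le\rho_*^3/K^3$, so for large $K$ the run is contained in $I_*$. Then \eqref{stab} forces $v_1r>0$ on it. By \eqref{leg} and symmetry, $v_1r\ge0$ and $v_2p\le0$ a.e.\ on $\mathcal O$. Since $p$ and $r$ have no zero in $\mathcal O$, its components are monotone, and they are simple by Lemma~\ref{l:slide}(i).

\smallskip\noindent\emph{Step 3: the remaining part.}
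Fix $K$. We may assume $\mathcal O\ne J^*$. Let $t_1\le t_2$ be the first and last points of $J^*\setminus\mathcal O$. By Step 2, only $[t_1,t_2]$ has to be considered.

Let $(t',t'')$ be a component of $\mathcal O$ in $[t_1,t_2]$, and put $e_*=\max(e(t'),e(t''))$. At both ends $\rho\le Ke_*$. By \eqref{sep}, $t''-t'\le CKe_*$, and so $\rho\le CKe_*$ on the whole component. By \eqref{slow}, $e^2$ oscillates there by at most $CK^2Te_*^2$. Hence $e\ge e_*/2$ on the component if $T_0$ is small.

It follows that $\rho\le CKe$ on all of $[t_1,t_2]$. By \eqref{slow} and Gronwall's inequality, $\max e\le2\min e$ on this interval. By \eqref{slow} again, $x$ and $y$ oscillate there by at most $CK\min e$. Lemma~\ref{l:metric}(i) now gives $t_2-t_1\le CK\min R$. So a bounded number of windows cover $[t_1,t_2]$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:main} and~\ref{t:generic}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
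If $\psi_0\ne0$, apply Lemma~\ref{l:metric}(ii) to $[0,T]$. Otherwise it suffices to treat each of the at most $2n+1$ stable intervals. If $(p_0,r_0)\ne0$, use Lemma~\ref{l:slide}(ii). If $p_0=r_0=0$ and $(a_0,b_0)\ne0$, then $H\ge c$ while $\theta$ oscillates by $o(1)$. So $[0,T]$ is monotone and Lemma~\ref{l:mono} applies. In all these cases the bound depends only on $n$ and $k$.

The last case is covered by Lemma~\ref{l:scale}. It does not occur when the brackets of length at most three span $T_{q_0}M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:generic}]
Let $\Sigma$ be the set of $5$-jets of pairs at a point $q$ for which $q$ is not $4$-tame. It is closed, semialgebraic and invariant under changes of coordinates. We show that its codimension is at least $7-n$.

Consider first the jets with $A(q)\wedge B(q)\ne0$. Take coordinates $z$ centered at $q$ with $A(q)=\partial_1$ and $B(q)=\partial_2$. Adding $z_1^{i+1}z_2^jV$ to $B$, where $V$ is a constant vector, adds $(i+1)!\,j!\,V$ to $\ad_A^i\ad_B^jZ(q)$. It does not change the values at $q$ of shorter brackets, or of brackets of the same length with a different number of letters $B$. Hence, for fixed $\lambda\ne0$, the numbers $a$, $b$ and $\psi_{A^iB^j}$, $i+j\le4$, are independent functions of the jet. Where $\gamma\ne0$, the number $\psi_{WWW}$ can take the place of $\psi_{AAA}$.

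If $\phi_1\phi_2=0$ and (F) fails with $k=4$, six independent equations hold. If $\phi_1\phi_2=0$ and (T1)--(T3) all fail, then $\psi=p=r=0$ and
\[
\text{either}\quad a=b=\alpha\gamma\Delta=0\qquad\text{or}\quad\phi_1\phi_2=\Delta=\alpha\gamma\,\psi_{WWW}=0 .
\]
Each alternative again defines a set of codimension six. As $\lambda$ ranges over a projective space of dimension $n-1$, this part of $\Sigma$ has codimension at least $7-n$.

The jets with $A(q)\wedge B(q)=0$ have codimension $n-1$, which is at least $7-n$ for $n\ge4$. For $n=3$ they have codimension two. We must check that, outside a set of codimension four, they satisfy (F) and (T1) for all $\lambda\ne0$ with $\phi_1\phi_2=0$.

For (F) it suffices by symmetry to treat $\psi_{A^i}$. If $A(q)\ne0$, the vectors $\ad_A^jB(q)$, $0\le j\le5$, can be prescribed freely, and the count above applies. The equation $A(q)=0$ has codimension three. When it holds, $X_i(q)=\pm B(q)/2$ and $\ad_A^jB(q)=(-DA)^jB(q)$. These vectors, for $j=0,1,2$, are independent outside a further hypersurface.

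For (T1) it suffices by symmetry to show that $X_1$, $X_{12}$, $[X_1,X_{12}]$, $[X_2,X_{12}]$ span $T_qM$.
\begin{itemize}
\item Suppose $X_1(q)\ne0$, and choose the constant $s$ so that $Y=X_2-sX_1$ vanishes at $q$. At $q$ we have $X_{12}=DY\,X_1$ and $[Y,X_{12}]=-(DY)^2X_1$, while $[X_1,X_{12}]$ is freely prescribed by second derivatives. The vectors fail to span only if $X_1\wedge DY\,X_1=0$, or if two free vectors lie in the plane of $X_1$ and $DY\,X_1$. Either event adds two to the codimension.
\item Suppose $X_1(q)=0$, which has codimension three. Then $X_{12}=-DX_1\,X_2$ and $[X_1,X_{12}]=(DX_1)^2X_2$ at $q$, and $[X_2,X_{12}]$ is free when $X_2(q)\ne0$. These three vectors are independent outside a further hypersurface.
\end{itemize}

This proves the estimate on $\Sigma$. For $n=3$, the same computations show that the jets whose brackets of length at most three do not span form a closed invariant semialgebraic set of codimension three. By Thom's theorem, transversality to invariant Whitney stratifications of these closed sets holds for an open and dense set of pairs. This gives the local assertions.

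Finally, let $n=3$ and let $M$ be compact and connected. Optimal times are bounded by Chow's theorem. Every optimal trajectory therefore splits into a bounded number of pieces, each contained in one of finitely many neighborhoods given by Theorem~\ref{t:main}.
\end{proof}

\subsection{Martinet points: proof of Theorem~\ref{t:eight}}

\begin{proof}[Proof of the upper bound]
By \eqref{four}, each of the pairs $(X_1,X_{12})$ and $(X_2,X_{12})$ spans at $q_0$ the same plane as $(X_1,X_2)$. Suppose that $\phi_1\phi_2=0$ and $(a,b)\ne0$ at $\lambda_0$. Then $\psi_0\ne0$ and $H\ge c$, so there are at most two arcs, both bang.

We may thus assume $a_0=b_0=\psi_0=0$. By \eqref{four} and the symmetries, we may also assume $p_0<0<r_0$. The proof of Lemma~\ref{l:slide} shows that there are finitely many runs. On an interval without runs we have $\psi\equiv0$ and, by \eqref{leg}, $v=(r,-p)/(r-p)$. Such an interval is a singular arc with $(a,b)=(H,H)$. If $H=0$, it is the whole trajectory, so let $H>0$.

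Encode the trajectory by a word. The letters $A,B,\bar A,\bar B$ stand for runs with velocity $A,B,-A,-B$, and $S$ stands for a maximal singular arc.

\smallskip\noindent\emph{Step 1: each of $\bar A,\bar B$ occurs at most once as an inner letter.}
Suppose that $I_1,I_2$ are inner runs of type $\bar A$, with $|I_1|\ge|I_2|$. Take $V_t=\dot\eta B_t$ as in Lemma~\ref{l:stable}, and put
\[
V'_t=s_1\frac{\mathbf 1_{I_1}(t)}{|I_1|}A_t+s_2\frac{|v_2(t)|}{\|v_2\|_{L^1}}B_t .
\]
Complete $A,B$ to a frame. The $A$- and $B$-components of $\mathcal D(V')$ are $(s_1,s_2)+o(|s|)$, and $\mathcal D(V)=O(\|\eta\|_{L^1})$ by \eqref{goh}. So these two components are independent on $\mathcal V$, and they vanish on $V+V'$ for some $s=O(\|\eta\|_{L^1})$ depending linearly on $\eta$. We have
\[
Q(V+V')=Q(V)+Q(V')-\int_0^T\Big\langle\lambda(0),\Big[2\int_0^tV-\int_0^TV,\ V'_t\Big]\Big\rangle dt .
\]
By \eqref{goh}, \eqref{Qest} and $\psi=o(1)$, it follows that
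\[
Q(V+V')\le\int_0^T\eta^2v_1r+C\|\eta\|_{L^1}^2+o(1)\,\frac{\|\eta\|_{L^1}}{|I_1|}\int_{I_1}|\eta| .
\]
For $\eta=\eta_1\mathbf 1_{I_1}+\eta_2\mathbf 1_{I_2}$, the right-hand side equals $(-r_0+o(1))(\eta_1^2|I_1|+\eta_2^2|I_2|)$, because $|I_2|\le|I_1|$. By approximation, $Q$ has index at least two on the kernel of the two components. This contradicts Lemma~\ref{l:index} with $n-j=1$. The case of $\bar B$ is symmetric.

\smallskip\noindent\emph{Step 2: words with at least nine letters.}
At a junction, $(a,b)$ is a corner of the square. Hence $\bar A$ can be adjacent only to $B$ or $\bar B$, and $\bar B$ only to $A$ or $\bar A$. On a run $A$ or $\bar A$ we have $\ddot b=p<0$, so $b$ cannot equal $H$ at both ends. The same holds for $a$ on a run $B$ or $\bar B$. Consequently $B\bar AB$ and $A\bar BA$ do not occur. Also, a block of unbarred letters has length at most three, with $S$ in the middle if the length is three.

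If there is at most one unbarred block, Step 1 allows at most $3+4$ letters. Otherwise, by Step 1, there are exactly two unbarred blocks, separated by $\bar A\bar B$ or $\bar B\bar A$. The only other barred letters can be the first and the last letter of the word.

Suppose that there are at least nine letters. Then the word begins or ends with a barred letter, both unbarred blocks have length at least two, and one has length three. By time reversal and exchange of $A$ and $B$, we may assume that the last letter is barred and the separating block is $\bar A\bar B$. The trajectory then contains a piece
\begin{equation}\label{word}
B\,\bar A\,\bar B\,A\,(S)\,X,\qquad X\in\{A,B\},
\end{equation}
where $S$ may be absent. On each of its five runs, $(a,b)$ crosses an entire side of the square. Moreover, $\psi$ vanishes at the start of the first run or at the end of the fourth.

\smallskip\noindent\emph{Step 3: the piece \eqref{word} is not optimal.}
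By Martinet's normal form \cite{Mar}, there are coordinates centered at $q_0$ in which the span of $A,B$ is the kernel of $dz_3-z_2^2\,dz_1$. Modulo $A$ and $B$, the field $Z$ is a nonvanishing multiple of $z_2\partial_3$. Thus, for a constant $c_0\ne0$,
\begin{equation}\label{psiz}
\psi=(c_0+o(1))z_2+O(H).
\end{equation}
The vector $r_0A-p_0B$ is tangent at $q_0$ to $\{z_2=0\}$. Changing the signs of $z_1$ and $z_3$ if necessary, we may assume that $\partial_1$ is a positive combination of $A$ and $B$ on this surface.

Put $\eps=\sqrt H$. On the first four runs $\psi\ge0$, and $d(\psi^2)=2\dot\psi\,d\theta$. So the increments of $\psi^2/(4H)$ on these runs are $r_0,-p_0,-r_0,p_0$, up to $o(1)$. Hence $\psi=o(\eps)$ both at the start of the first run and at the end of the fourth. The same computation applies to the fifth run. The five lengths divided by $\eps$ therefore equal fixed positive numbers, up to $o(1)$. On $S$, the coordinate $z_1$ increases and $z_2=O(\eps^2)$.

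Project the piece to the $(z_1,z_2)$-plane, delete $S$, close the gap by translation, and dilate by $1/\eps$. Up to $o(1)$ and a translation along the axis $\{z_2=0\}$, we obtain a fixed polygonal line $\Pi$ with five edges. It starts on the axis, reaches a distance $d>0$ from it at the vertex between the two barred edges, and returns to it after four edges.

We may assume that the fifth edge lies on the same side of the axis as the first four. If it does not, reverse the order of those four edges. This moves them to the other side and preserves their endpoints, their lengths and $\int z_2^2\,dz_1$.

The fourth and fifth edges now form a wedge with its tip on the axis. Remove the part of this wedge where $|z_2|\le h$. Its displacement is $wh\,\partial_1$, for a constant $w>0$. Remove also the tip of height $h'\le h$ of the wedge formed by the barred edges. Its displacement is $-wh'\partial_1$. Close the gaps by translations along the axis, and add a segment of the axis of length $w(h-h')$ at the start. The new line has the same endpoints as $\Pi$, and $\int z_2^2\,dz_1$ has changed by
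\[
-\tfrac13wh^3+wh'\big(d^2+O(h')\big).
\]
Fix $h$ so small that this is negative for $h'=h^4$ and positive for $h'=h$. For $h'\in[h^4,h]$, the barred edges have been shortened by at least $ch^4$.

Scale back by $\eps$, and lengthen the initial segment to make up for $S$. Restore the exact planar endpoints by segments of length $o(\eps)$, and lift the curve using $dz_3=z_2^2\,dz_1$. All neglected contributions to $z_3$ are $o(\eps^3)$. By continuity, for some $h'\in[h^4,h]$ the lift has the same endpoints as the piece \eqref{word}.

Let $\vartheta$ be a smooth one-form with $\vartheta(A)=\vartheta(B)=1$. The length of a curve tangent to the span of $A,B$ equals
\[
\int\vartheta+2\int(v_1^-+v_2^-),
\]
where $v_i^-=\max(-v_i,0)$. Both curves have length $O(T)$ and lie within $O(\eps)$ of one line parallel to $\partial_1$. By Stokes' theorem, the first terms differ by $O(\eps T)=o(\eps)$. The segments on the axis do not contribute to the second term, which has therefore decreased by at least $(ch^4+o(1))\eps$. The new curve is shorter, a contradiction.
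\end{proof}

\begin{proof}[Proof of sharpness]
On $\RR^3$ let $q_0=0$ and
\[
X_1=(1+z_2)\partial_1+z_2\partial_2+(1-z_1^2)z_2^2\,\partial_3,\qquad X_2=\partial_2 .
\]
At the origin, $X_{12}=-\partial_1-\partial_2$ and $X_{\pm12}=\partial_1+\partial_2\mp2\partial_3$, so the assumptions hold. Near the origin the contact condition fails exactly on $\{z_2=0\}$, and \eqref{psiz} is valid in these coordinates. On singular arcs $u_1=\pm1$ and $u_2$ is close to $0$.

Fix a small $L>0$. In this proof, $o(\cdot)$ refers to a new parameter $\eps\to0$. Consider an optimal trajectory from $(-L,\eps^{3/2},0)$ to $(L,\eps^{3/2},-\eps^3)$, which exists by Filippov's theorem. Following the $z_1$-axis and inserting a loop of size $O(\eps)$ shows that $T\le2L+O(\eps)$. So the trajectory stays within $O(L)$ of the origin, and the description above applies. In particular $|u_1|=1$ a.e.

We first estimate its size, in the manner of \cite{LS}. Let $T_-$ be the time spent with $u_1=-1$, and let $m=\max|z_2|$. The equation for $z_3$ and the Lipschitz continuity of $z_2$ give
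\[
\eps^3\le T_-m^2,\qquad cm^3\le\int_0^Tz_2^2\le3T_-m^2 .
\]
Hence $m\le CT_-$ and $T_-\ge c\eps$. By the Cauchy--Schwarz inequality,
\[
2L=\int_0^Tu_1(1+z_2)=T-2T_-+O\big(T^{1/2}T_-^{3/2}\big).
\]
It follows that $T_-=O(\eps)$, $m=O(\eps)$ and $T=2L+2T_-+o(\eps)$.

On a run $|\dot z_2|\ge1/2$, so each run lasts $O(\eps)$. There is therefore a singular arc with $u_1=1$, and the barred letters are the runs with $u_1=-1$. Such runs exist because $T_->0$. Thus some run crosses a side of the square, and \eqref{psiz} gives $2H=O(\eps(\eps+H))$. Hence $H=O(\eps^2)$, and $z_2=O(\eps^2)$ on singular arcs. Since $z_2=\eps^{3/2}$ at both endpoints, the first and last arcs are bang.

Suppose that there is only one singular arc. The parts before and after it last $O(\eps)$, and they begin and end where $z_2=o(\eps)$. They lie where $1-z_1^2=1-L^2+o(1)$, and together they change $z_3$ by $-(1+o(1))\eps^3$. Translate their planar projections along the axis to within $O(\eps)$ of $z_1=0$, and dilate them by a factor $s\in[\frac12,1]$. Join them to each other and to the planar endpoints by forward segments of the axis and segments of length $o(\eps)$. The lift of this curve has length $2L+2sT_-+o(\eps)$ and changes $z_3$ by
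\[
-\Big(\frac{s^3}{1-L^2}+o(1)\Big)\eps^3 .
\]
It reaches the prescribed endpoint for some $s=(1-L^2)^{1/3}+o(1)$. For small $\eps$ its length is then less than $T$, a contradiction.

So there are two singular arcs. By Step 2, the word contains $SB\bar A\bar BAS$ or $SA\bar B\bar ABS$. It also begins and ends with a run, so it has eight letters. The control jumps at all seven junctions, and fewer than eight arcs cannot suffice. Since $L$ is arbitrarily small, the proof is complete.
\end{proof}

\section{Conclusion}

For generic two-input driftless systems with control in a square, the number of time-optimal arcs is locally bounded at every point in dimension three, and outside a set of codimension at least $7-n$ in dimension $n=4,5,6$. In particular, generic three-dimensional systems have no optimal chattering. Under \eqref{four}, the best bound is five at contact points by \cite{Sig}, and eight at Martinet points.

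We have not determined the best constants at more degenerate points. At the isolated points of a generic three-dimensional system where brackets of length four are needed, our bound depends on the point and on the system. We do not know whether this dependence is necessary, or whether the codimension $7-n$ can be improved.

\end{document}
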